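# Trade-Offs among Latent Cardinalities in Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hierarchical latent class model, the cardinality of a latent variable is read as a number of clusters. We ask how far these numbers are determined by the distribution of the observed variables. On any tree whose latent nodes have at least three neighbors, we show that every nonempty upward-closed set of cardinality vectors is, after a translation, exactly the set of vectors that fit some distribution. On trivalent trees the same holds for a set of parameters of positive measure in a suitable generating model. Any family of vectors with a common sum then occurs, after a translation, as the family of cardinality vectors of the branching nodes in the parsimonious models. These constructions use large observed alphabets, but two different parsimonious models coexist already for four binary variables. We also show that minimizing the number of parameters on a given tree is weakly NP-hard, even for binary observed variables and a generating model with five states per latent variable.

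**Keywords:** Model-based clustering, latent tree models, parsimony, identifiability, nonnegative rank

## 1. Introduction

A cluster analysis must report how many clusters it has found. In a latent class (LC) model this number is the cardinality of the only latent variable, and it has a natural population value: the least cardinality at which the model reproduces the distribution of the observed, or *manifest*, variables.

Zhang (2004) proposed *hierarchical latent class (HLC) models*, in which several latent variables form the interior of a tree and each gives a clustering of its own. He called a model *parsimonious* if no HLC model yields the same manifest distribution with fewer parameters. His Theorem 1 says that in large samples penalized likelihood prefers a parsimonious generating model to any model that is not equivalent to it. His Theorem 2 identifies one source of equivalence, the choice of the root. His learning algorithm treats the choice of cardinalities on a given tree as a subtask, which it addresses by adding one state at a time.

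One would like to strengthen these results in two ways. First, parsimony should determine the cardinalities, at least for almost all parameter values. Second, the subtask should have an efficient exact solution, at least when the cardinalities are small. This paper shows that the first strengthening is false and that the second is impossible unless P = NP.

### 1.1 Our Work

Call a vector of cardinalities *feasible* for a tree and a distribution if the corresponding model can reproduce the distribution. Increasing a cardinality preserves feasibility. Our main result is that, up to translation, the feasible set obeys no other law.

- For four binary manifest variables, there is an open set of parameters for which the parsimonious cardinalities are exactly (2,3) and (3,2) (Theorem 1).
- On any tree whose latent nodes have at least three neighbors, every nonempty upward-closed set is a translate of a feasible set, provided that we may choose the manifest cardinalities (Theorem 2).
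- On trivalent trees this holds for an open set of parameters of a generating model that has one extra latent node on each inner edge. For those parameters we determine all parsimonious models, over all trees (Theorem 3).
- Finding a feasible vector with the fewest parameters on a given tree is weakly NP-hard for binary manifest variables and five-state generating models. A deterministic procedure that only tests feasibility needs exponentially many tests (Theorem 4).

Theorems 2 to 4 rest on one mechanism. A latent variable can save a state by claiming probability from certain cells of the contingency table. Two latent variables can never claim the same probability, however far apart they are. Choosing cardinalities thus becomes a packing problem.

### 1.2 Related Literature

Latent tree models are surveyed by Mourad *et al.* (2013) and Zwiernik (2017). Their dimensions were computed by Zhang and Kočka (2004). Identifiability theorems such as those of Chang (1996) and Allman *et al.* (2009) assume known cardinalities and impose rank conditions. Our examples lie outside those conditions.

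If negative parameters are allowed and sizes are attached to edges, one obtains tree tensor networks. There the question has a simple answer. A tensor has exactly one minimal vector of edge sizes on a given tree, namely the ranks of its flattenings (Ye and Lim, 2018). Jovcheva *et al.* (2025) characterize the vectors that occur.

The closest earlier result we know is due to Alexandrov *et al.* (2019). They exhibit a three-way tensor whose smallest nonnegative Tucker sizes cannot be attained simultaneously. In HLC terms, this is a trade-off on a star with subdivided edges. We classify all trade-offs up to translation, on every tree without nodes of degree two. On trivalent trees we also show that they survive both perturbation of the parameters and competition from other trees.

Computing nonnegative matrix rank is NP-hard (Vavasis, 2009), so choosing even one cardinality is hard when it may be large. That problem is polynomial for each fixed rank (Arora *et al.*, 2012). The hardness in Theorem 4 comes instead from the interaction of many small latent variables.

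Several of our tools are borrowed.

- Gadgets in which the rank depends on the value left in a designated cell are used by Shitov (2017).
- Lower bounds from distance-two codes, and their stability under perturbation, appear in Montúfar (2013), Qi *et al.* (2016) and Sumi *et al.* (2018).
- Lemma 6 uses the rook covering of Kalbfleisch and Stanton (1969). The link between rook coverings and tangent spaces is described by Catalisano *et al.* (2002).
- The sign obstruction in Theorem 1 is of the kind studied by Allman *et al.* (2014).

### 1.3 Organization of Paper

Section 2 fixes notation and presents the four-variable example. Section 3 classifies feasible sets, and Section 4 carries the classification over to parsimonious models. Section 5 deals with the search for cardinalities. Section 6 lists the questions that remain.

## 2. HLC Models and Feasible Cardinalities

An *HLC model structure* $S$ is an unrooted tree whose leaves are the manifest variables. The set of its other nodes, the latent variables, is denoted by $H$. A latent node with two neighbors is *singly connected*. The structure is *strictly regular* if it has no such node, and *trivalent* if every latent node has exactly three neighbors. An edge is *inner* if both its ends are latent. The *branches* at a node are the components left when it is deleted.

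A *model* gives every node $v$ a cardinality $|v|$. An *instantiation* also gives every edge a nonnegative potential. The *weight* of a joint state of all nodes is the product of the potentials, and a *configuration* is a joint state of positive weight. The instantiation *represents* a nonzero table $P$ if summing out the latent variables gives a positive multiple of $P$. We leave tables unnormalized and, when convenient, scale the potentials so that the multiple is 1.

The *parameters* are the usual conditional probabilities, for any choice of a latent root. Their number is

$$d=\sum_{\text{edges }uv}|u||v|-\sum_{v\in H}(\deg v-1)|v|-1. \tag{1}$$

Rooting the model at a latent end of an edge $uv$ shows that

$$d\ge |u||v|-1. \tag{2}$$

A model is *parsimonious for $P$* if it can represent $P$ and no HLC model with fewer parameters, on any structure, can do so.

The *feasible set* $F_S(P)$ consists of the vectors $x=(x_v)_{v\in H}$ of cardinalities with which $S$ can represent $P$. It is nonempty, because every latent variable can copy all the manifest variables. It is *upward-closed*: if $x$ is feasible and $x'\ge x$ coordinatewise, then $x'$ is feasible.

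A *split* divides the manifest variables into two nonempty sets and thereby turns $P$ into a matrix. The rank of that matrix is the *rank of the split*. Each edge induces a split, and in a model that represents $P$ both ends of the edge have cardinality at least its rank.

### 2.1 Basic Properties

Given the state of a latent node, the branches at that node are independent. So if two configurations agree at $v$, replacing one branch at $v$ in the first by the same branch in the second gives another configuration. We call this operation an *exchange*.

**Lemma 1** *For every $S$ and $P$, all nonnegative tables $P'$ close enough to $P$ satisfy $F_S(P')\subseteq F_S(P)$.*

**Proof:** Let $R$ be the number of cells of the table. A represented table is the sum of the contributions of the states of any one latent node. By Carathéodory's theorem for cones, those states can be reweighted so that the sum is unchanged and at most $R$ weights are nonzero. No other cardinality changes. Hence $x$ is feasible if and only if its coordinatewise truncation at $R$ is feasible.

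Only finitely many truncated vectors are infeasible for $P$. Each defines a compact set of distributions that does not contain the normalization of $P$. Some neighborhood of that normalization avoids all these sets. Q.E.D.

**Lemma 2** *Fix a model and an instantiation of nonzero total weight. If a property of the manifest distribution holds for all nonnegative potentials near the given ones, then it holds on a nonempty open set of parameters.*

**Proof:** Move slightly to strictly positive potentials, and let $\theta_0$ be the corresponding parameters. Given $\theta$ near $\theta_0$, multiply each potential by the ratio of the conditional probabilities on its edge under $\theta$ and $\theta_0$. Absorb the ratio of the root probabilities into one edge. The new potentials are close to the old ones and define the joint distribution with parameters $\theta$. Q.E.D.

We will often specify instantiations indirectly. Let every edge carry a symbol from an alphabet $\Sigma$, the symbol on a leaf edge being the state of the leaf. A *core* at a latent node $v$ is a real array $G_v$ indexed by the symbols on the edges at $v$. For a family of cores $G=(G_v)_{v\in H}$, let $\langle G\rangle$ be the table obtained by multiplying the cores and summing over the symbols on inner edges. A *term* is a tensor product of nonnegative vectors, one for each edge at $v$. We write $\delta_\sigma$ for the unit vector of a symbol $\sigma$.

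Suppose that each $G_v$ is a sum of $x_v$ terms. Take the terms as the states of $v$ and their factors as potentials, and put a singly connected node with state set $\Sigma$ on each inner edge. This instantiation represents $\langle G\rangle$. Summing out the singly connected nodes shows that $x\in F_S(\langle G\rangle)$.

### 2.2 An Example with Four Binary Variables

Let $S$ have two adjacent latent nodes, $X_1$ with binary leaves $Y_1,Y_2$ and $X_2$ with binary leaves $Y_3,Y_4$.

**Theorem 1** *For a nonempty open set of parameters of the model on $S$ with cardinalities $(2,3)$, the manifest distribution has exactly two parsimonious models. They are the models on $S$ with cardinalities $(2,3)$ and $(3,2)$.*

**Proof:** Consider the tables

$$P=\sum_{i,j=1}^2 c_{ij}\,A_i\otimes B_j, \tag{3}$$

where the $A_i$ are rank-one matrices indexed by $(Y_1,Y_2)$ and the $B_j$ are rank-one matrices indexed by $(Y_3,Y_4)$. We take them in a small neighborhood of the point

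$$A_1=B_1=\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad A_2=B_2=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad c=\begin{pmatrix}5&-1\\-1&5\end{pmatrix}.$$

Put $M_i=\sum_jc_{ij}B_j$. At the displayed point these matrices are $\begin{pmatrix}19&8\\8&1\end{pmatrix}$ and $\begin{pmatrix}1&8\\8&19\end{pmatrix}$. So throughout the neighborhood they have positive entries and negative determinants. Lowering the upper right entry turns each into a positive rank-one matrix. Hence $M_1$ and $M_2$ are nonnegative combinations of three nonnegative rank-one matrices, the third being the upper right unit matrix. Thus $(2,3)$ is feasible, and by symmetry so is $(3,2)$.

The middle split has rank 2, so neither cardinality can be 1. A representation with cardinalities $(2,2)$ would be an expression of the form (3) with nonnegative matrices and nonnegative coefficients. Its two left matrices would span the same plane as $A_1,A_2$. Now $\det(sA_1+tA_2)$ is a nonzero multiple of $st$, being $9st$ at the displayed point. The left matrices would therefore be positive multiples of $A_1$ and $A_2$, and likewise on the right. The signs of the coefficients would then be those of $c$, a contradiction.

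Write $A_i=p_iq_i^\top$ and $B_j=p'_jq_j'^\top$. The split $Y_1Y_3\,|\,Y_2Y_4$ gives the matrix $\sum c_{ij}(p_i\otimes p'_j)(q_i\otimes q'_j)^\top$, which has rank 4. The same holds for $Y_1Y_4\,|\,Y_2Y_3$. In particular no split has rank 1, so every node of a representing model has at least two states.

In a parsimonious model, a singly connected node has fewer states than either neighbor (Zhang, 2004, Corollary 1). So no leaf edge is subdivided, and a middle edge is subdivided at most once. The remaining candidates are as follows.

- The LC structure needs four classes, and hence at least 19 parameters.
- A tree that pairs the leaves differently needs four states at every node of its middle path, and hence at least 23 parameters.
- Subdividing the middle edge of $S$ requires $|X_1|,|X_2|\ge3$, and hence at least 21 parameters.
- On $S$ itself the count is $x_1x_2+2x_1+2x_2-1$. Its feasible minimum is 15, attained exactly at $(2,3)$ and $(3,2)$.

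Finally, perturb the potentials of the $(2,3)$ representation of the displayed point. The table becomes $A_1\otimes M_1+A_2\otimes M_2$, with slightly changed matrices and with the $A_i$ still of rank one. The quadratic form $\det(sM_1+tM_2)$ had two simple real roots, and these move continuously. So the span of $M_1,M_2$ has a basis of rank-one matrices near the displayed $B_1,B_2$. The perturbed table is therefore of the form (3), and Lemma 2 applies. Q.E.D.

For these distributions a third class certainly exists, but no amount of data can tell which latent variable has it.

## 3. The Possible Feasible Sets

In this section we show that the trade-off of Theorem 1 can be replaced by any other. We write $\mathbb N=\{0,1,2,\dots\}$.

**Theorem 2** *Let $S$ be a strictly regular structure and let $U\subseteq\mathbb N^H$ be nonempty and upward-closed. There are manifest cardinalities, a strictly positive distribution $P$ and a vector $b$ of positive integers such that*

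$$F_S(P)=b+U.$$

The proof needs a construction and one lemma about it.

### 3.1 Items and Conflicts

Take a finite set $\Gamma$ of *items*, each item $g$ being *located* at a latent node $v(g)$. Take also a set $C$ of unordered pairs of items, called *conflicts*. A set of items is *independent* if it contains no conflict. Put

$$\Sigma_0=\{0\}\sqcup\Gamma\sqcup C,\qquad \beta=\sum_{\sigma\in\Sigma_0}\delta_\sigma,\qquad a_g=\delta_g+\sum_{c\in C:\ g\in c}\delta_c .$$

A set $I$ of items is independent exactly when $\sum_{g\in I}a_g\le\beta$.

Hang the tree from a leaf $\rho$. The words *parent*, *child* and *below* refer to this orientation. Each latent node $v$ has at least two children. Choose leaves $\ell(v)$ and $\ell'(v)$ in two different branches below $v$. The *route* of an item located at $v$ is the union of the paths from $v$ to $\rho$, $\ell(v)$ and $\ell'(v)$.

Every leaf has state set $\Sigma_0$. A leaf other than $\rho$ *shows* $g$ if its state is the item $g$. Let $y^0$ be the assignment of 0 to all leaves other than $\rho$. For $i,j\in\{0,1\}$, obtain $y^g_{ij}$ from $y^0$ by letting $\ell(v(g))$ show $g$ if $i=1$, and letting $\ell'(v(g))$ show $g$ if $j=1$. Thus $y^g_{00}=y^0$.

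With the state of $\rho$ as first argument, define

$$P_0(\sigma,y^0)=1,\qquad P_0(\sigma,y^g_{ij})=a_g(\sigma)\quad\text{for }(i,j)\ne(0,0), \tag{4}$$

and let all other cells be zero. Two features of the support will be used repeatedly:

(i) two different items are never shown together;

(ii) if $g$ is shown, the state of $\rho$ is neither 0 nor an item other than $g$.

Let $n_v$ be the number of items whose route contains $v$. For a set $I$ of items, let $I_v$ be the subset located at $v$.

**Lemma 3** *A vector $x$ belongs to $F_S(P_0)$ if and only if there is an independent set $I$ such that*

$$x_v\ge 1+n_v+|\Gamma_v|-|I_v|\qquad\text{for all }v\in H. \tag{5}$$

**Proof:** Given an independent set $I$, define the core $G^I_v$ as the sum of the following terms. Any edge not mentioned has the factor $\delta_0$.

1. The *idle* term has $\delta_0$ on every edge.
2. An item $g$ whose route contains $v$, with $v\ne v(g)$, contributes one term. It has $\delta_g$ on the two edges of the route at $v$, one of which is the parent edge.
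3. An item $g$ located at $v$ contributes one or two terms. On the parent edge and the edges towards $\ell(v)$ and $\ell'(v)$, they are

$$\begin{cases}\delta_g\otimes(\delta_0+\delta_g)\otimes(\delta_0+\delta_g)&\text{if }g\in I,\\[2pt] \delta_g\otimes\delta_g\otimes(\delta_0+\delta_g)\;+\;\delta_g\otimes\delta_0\otimes\delta_g&\text{if }g\notin I.\end{cases}$$

At the neighbor of $\rho$, modify the factors on the edge to $\rho$. Replace $\delta_g$ by $a_g$, and replace $\delta_0$ by $\beta-\sum_{g\in I}a_g$, which is nonnegative.

The number of terms at $v$ is the right side of (5). The terms of an item $g$ put weight $a_g$ on each of $y^g_{10},y^g_{01},y^g_{11}$, and also on $y^0$ if $g\in I$. The idle terms put weight $\beta-\sum_{g\in I}a_g$ on $y^0$. So $\langle G^I\rangle=P_0$, and (5) is sufficient.

For the converse, take any instantiation on $S$ with marginal $P_0$ and cardinalities $x$. Let $v$ be a latent node on the route of $g$. Call a state of $v$ a *$g$-state* if it occurs in a configuration of one of two kinds:

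(A) $\rho$ is in state $g$ and some leaf below $v$ shows $g$;

(B) $v=v(g)$, and both $\ell(v)$ and $\ell'(v)$ show $g$.

A $g$-state exists because $P_0(g,y^g_{11})>0$. Every $g$-state occurs together with a leaf below $v$ that shows $g$.

No state is both a $g$-state and a $g'$-state for $g\neq g'$. If it is of kind (A) for one of the two items, an exchange contradicts (ii). If it is of kind (B) for both, an exchange contradicts (i). Moreover, some state of $v$ occurs with $\rho=0$, and by (ii) and an exchange it is not a $g$-state for any $g$.

Let $I$ be the set of items $g$ for which $v(g)$ has exactly one $g$-state, and call that state $z_g$. Counting the states just described gives (5). It remains to prove that $I$ is independent.

Fix $g\in I$. Consider the total weight of the configurations in which $v(g)=z_g$ and the leaves are $(\sigma,y^g_{ij})$. Since the branches at $v(g)$ are independent, this weight has the form $p(\sigma)q(i)q'(j)$. As $z_g$ is the only $g$-state, kinds (B) and (A) give, respectively,

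$$p(\sigma)q(1)q'(1)=a_g(\sigma)\ \text{ for all }\sigma,\qquad p(g)q(1)q'(0)=p(g)q(0)q'(1)=1 .$$

Because $a_g(g)=1$, it follows that $q(0)=q(1)$ and $q'(0)=q'(1)$. So the event $v(g)=z_g$ accounts for weight $a_g(\sigma)$ in the cell $(\sigma,y^0)$.

These events are pairwise disjoint. For two items at the same node, the states are different. Suppose instead that a configuration has $v=z_g$ and $v'=z_{g'}$, where $v=v(g)$ and $v'=v(g')$ are distinct. Of the branches at $v$ that contain $\ell(v)$ and $\ell'(v)$, choose one that avoids $v'$. Choose a branch at $v'$ that avoids $v$ in the same way. The two branches are disjoint. An exchange at $v$ makes the first show $g$, and an exchange at $v'$ then makes the second show $g'$. This contradicts (i).

Therefore $\sum_{g\in I}a_g(\sigma)\le P_0(\sigma,y^0)=1$ for every $\sigma$, and $I$ is independent. Q.E.D.

### 3.2 Realizing a Given Set

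**Proof of Theorem 2:** By Dickson's lemma, $U$ has finitely many minimal elements $u^1,\dots,u^m$. Let $M$ be the largest of their coordinates and put $N=2M+1$. For each $j$ and $v$, locate $N-u^j_v$ items of *color* $j$ at $v$. Let two items conflict when their colors differ.

The independent sets are the subsets of the color classes $I^1,\dots,I^m$. Put

$$b_v=1+n_v+|\Gamma_v|-N .$$

This is positive, since $n_v\ge|\Gamma_v|\ge M+1$. By Lemma 3, a vector $x$ is feasible exactly when $x\ge b+u^j$ for some $j$. Hence $F_S(P_0)=b+U$.

Now normalize $P_0$ and replace each leaf independently, with probability $\varepsilon>0$, by a uniformly random state. The resulting distribution $P$ is strictly positive. The noise can be absorbed into the potentials on the leaf edges, so $F_S(P_0)\subseteq F_S(P)$. For small $\varepsilon$, Lemma 1 gives the reverse inclusion. Q.E.D.

The translation cannot be dropped in general. If a latent node has exactly three neighbors, all of them two-state latent nodes, then it never needs more than four states (Zhang, 2004, proof of Theorem 3).

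## 4. The Possible Parsimonious Models

Theorem 2 leaves two objections open. Its distributions might be exceptional, and another tree might represent them more cheaply. In this section we remove both objections for trivalent trees.

Let $S$ be trivalent with $h\ge2$ latent nodes. Define the model $m(r,x)$ by inserting one singly connected node into each of the $h-1$ inner edges. The inserted nodes and the leaves have $r$ states, and each $v\in H$ has $x_v$ states. By (1),

$$d(m(r,x))=(3r-2)\sum_{v\in H}x_v-(h-1)r-1. \tag{6}$$

For an integer $k$, we write $k+u$ for the vector with coordinates $k+u_v$.

**Theorem 3** *Let $S$ be trivalent with at least two latent nodes, and let $U\subseteq\mathbb N^H$ be nonempty and upward-closed. There are integers $r$ and $k$ with the following property. For each minimal element $u$ of $U$, the model $m(r,k+u)$ has a nonempty open set of parameters on which the manifest distribution $P$ satisfies:*

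1. *$F_S(P)=k+U$.*
2. *Among all HLC models, those parsimonious for $P$ are exactly the models $m(r,k+u')$, where $u'$ ranges over the elements of $U$ with the least coordinate sum.*

**Corollary 1** *Let $S$ be as in Theorem 3 and let $A\subseteq\mathbb N^H$ be a nonempty set of vectors with a common coordinate sum. For suitable $r$ and $k$, each model $m(r,k+u)$ with $u\in A$ has a nonempty open set of parameters on which the parsimonious models are exactly the $m(r,k+u')$ with $u'\in A$.*

The corollary follows by taking $U$ to be the upward closure of $A$. If $A$ consists of the unit vectors, one extra class is needed and it may be given to any node of $H$. If $A$ consists of the 0–1 vectors with $\lfloor h/2\rfloor$ ones, there are $\binom h{\lfloor h/2\rfloor}$ parsimonious models. Their instantiations are equivalent in Zhang's sense, but no two differ merely by a change of root.

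To prove the theorem, we add a large rigid component to the table of Section 3. It will fix the tree, and it will absorb small perturbations.

### 4.1 Padding

Keep the items, the table $P_0$, the vector $b$ and the color classes $I^j$ from the proof of Theorem 2. Let $\Lambda$ be a cyclic group of order $K$, regarded as a set of new symbols. Put

$$\Sigma=\Sigma_0\sqcup\Lambda,\qquad r=|\Sigma|=K+|\Sigma_0|,\qquad k=K^2 .$$

Extend all earlier vectors and tables by zeros. Let $d^*$ be the least value of $d(m(r,k+u))$ for $u\in U$. As $K$ grows, $d^*=O(K^3)$ by (6). So we can fix $K\ge 2$ large enough that

$$\sum_v b_v<K,\qquad K^2-b_v\ge\lceil r^2/2\rceil\ \text{ for all }v,\qquad d^*<K^4/2-1 . \tag{7}$$

For each $v\in H$, obtain $L_v$ from $\{(s+t,s,t):s,t\in\Lambda\}$ by deleting any $b_v$ triples. Let $Q_v$ be the 0–1 core with support $L_v$, the first position being the parent edge. No nonzero entry of $G^\emptyset_v+Q_v$ mixes symbols from $\Sigma_0$ and $\Lambda$. Hence the table

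$$P^*=\langle G^\emptyset+Q\rangle$$

equals $P_0+\langle Q\rangle$.

**Lemma 4** *Every nonnegative table $P$ close enough to $P^*$ has two properties. First, $F_S(P)\subseteq k+U$. Second, in any HLC model that represents $P$, a latent node with four or more neighbors has at least $K^3/2$ states.*

**Proof:** By Lemma 1 it suffices to treat $P^*$. For the second property, we apply Lemma 1 to finitely many LC structures, one for each partition of the leaves into at least four blocks, with each block regarded as a single manifest variable.

Every point in the support of $\langle Q\rangle$ satisfies the *sum equation*: the state of $\rho$ is the sum of the states of the other leaves.

Take an instantiation on $S$ with marginal $P^*$. By exchange, no latent state occurs both with leaves in $\Sigma_0$ and with leaves in $\Lambda$. Keeping only the states of the first type gives a representation of $P_0$. The numbers of such states therefore form a vector in $b+U$.

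Since $b_w<K$, every element of $\Lambda$ occurs in every position of every $L_w$. So each triple $(s+t,s,t)\in L_v$ extends to a support point of $\langle Q\rangle$. At that point, the leaves in the two branches below $v$ sum to $s$ and $t$. Points from different triples cannot share a state of $v$, for exchanging a branch where their sums differ would violate the sum equation. Thus $v$ has at least $K^2-b_v$ states of the second type. The first property follows.

Let $n$ be the number of leaves. The sum equation has $K^{n-1}$ solutions, and each deleted triple excludes a fraction $K^{-2}$ of them. By (7), at least half of the solutions lie in the support of $\langle Q\rangle$.

Given a latent node with at least four neighbors in any representing model, choose four leaves in different branches. By averaging, some assignment to the other $n-4$ leaves extends to at least $K^3/2$ support points. If two of these shared a state of the node, an exchange would alter exactly one leaf and violate the sum equation. This proves the second property. Q.E.D.

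### 4.2 Perturbation

The next lemma says that the representations of $P_0$ in Lemma 3 differ only by changes of basis on the inner edges. Let

$$\mathcal K=\Big\{p\in\mathbb R^\Sigma:\ p\ge0,\ \ p(0)\ge\sum_{g\in\Gamma}p(g)\Big\},$$

where 0 is the idle symbol of $\Sigma_0$. This convex cone has nonempty interior and contains $\delta_s$ for every $s\in\Lambda$.

**Lemma 5** *For each independent set $I$ there is an invertible linear map $\Phi_I$ on families of cores, acting on each core separately, such that:*

1. *$\langle\Phi_IG\rangle=\langle G\rangle$ for all $G$;*
2. *$\Phi_IG^\emptyset=G^I$;*
3. *a term whose three factors lie in $\mathcal K$ is mapped to a term.*

**Proof:** Consider an inner edge with lower end $w$. Let $I(w)$ be the set of items of $I$ located at or below $w$, and put

$$T_w=\mathrm{Id}+\sum_{g\in I(w)}\delta_g\delta_0^\top,\qquad\text{so that}\qquad T_w^{-\top}=\mathrm{Id}-\sum_{g\in I(w)}\delta_0\delta_g^\top .$$

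On the index of this edge, apply $T_w$ to the core of $w$ and $T_w^{-\top}$ to the core of its parent. Doing so for all inner edges defines $\Phi_I$. The two matrices cancel when the edge is summed over, which gives part 1. Both map $\mathcal K$ into the nonnegative orthant, which gives part 3.

For part 2, first let $v$ be a latent node not adjacent to $\rho$. Its idle term gains the summand $\delta_g\otimes\delta_0\otimes\delta_0$ for each $g\in I(v)$. If $g$ is located strictly below $v$, the factor $\delta_g$ on the child edge in the term of $g$ becomes $\delta_g-\delta_0$, and this cancels the gain. If $g$ is located at $v$, the gain and the two terms of $g$ add up to $\delta_g\otimes(\delta_0+\delta_g)\otimes(\delta_0+\delta_g)$. Nothing else changes, so the result is $G^I_v$.

At the neighbor of $\rho$ only the child edges can be transformed. This subtracts $a_g\otimes\delta_0\otimes\delta_0$ for each $g\in I$ located strictly below the node. Replacing $G^\emptyset_v$ by $G^I_v$ has the same effect, because an item of $I$ located at this node moves that summand from the idle term into its own term. Q.E.D.

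**Lemma 6** *Every neighborhood of $Q_v$ contains a nonempty open set of cores, each of which is a sum of $K^2-b_v$ terms with all factors in $\mathcal K$.*

**Proof:** Put $L=K^2-b_v$. Let $\Psi$ be the polynomial map that sends $L$ triples of vectors to the sum of their tensor products. We first find a point at which its derivative is onto.

Divide $\Sigma$ into parts of sizes $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$, and take a Latin square on each part. This gives $\lceil r^2/2\rceil$ triples of symbols, which is at most $L$ by (7). Any triple in $\Sigma^3$ has two entries in the same part, so it differs from a chosen triple in at most one position. Use the unit vectors of the chosen triples as arguments of $\Psi$, and choose the remaining arguments arbitrarily. Every unit array is then a partial derivative of $\Psi$.

Since $\Psi$ is polynomial, its derivative is onto on a dense set. The core $Q_v$ is the value of $\Psi$ at a point of $\mathcal K^{3L}$. Arbitrarily near that point there are interior points of $\mathcal K^{3L}$ at which the derivative is onto. Small open neighborhoods of such points have open images. Q.E.D.

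### 4.3 Excluding Other Structures

**Lemma 7** *For all families of cores $G$ outside a proper algebraic subset, every split of $\langle G\rangle$ has rank at least $r$, and every split not induced by an edge of $S$ has rank at least $r^2$.*

**Proof:** Minors are polynomials in $G$, so it is enough to attain each bound for one family. Given a split, take a path joining leaves on opposite sides. Let the cores copy the symbol along that path and force the symbol 0 on all other edges. The rank is then $r$.

If no edge induces the split, then no single edge separates its two sides. By Menger's theorem, two edge-disjoint paths join the two sides. They share no node, because degrees are at most three. Copying independent symbols along them gives rank $r^2$. Q.E.D.

**Proof of Theorem 3:** Consider the families $G=G^\emptyset+Q'$, where each $Q'_v$ ranges over an open set supplied by Lemma 6. Choose these sets so close to the $Q_v$ that $\langle G\rangle$ lies in the neighborhood of Lemma 4, and remove the algebraic set of Lemma 7. What remains is a nonempty open set $\mathcal O$.

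Let $G\in\mathcal O$ and $P=\langle G\rangle$. By Lemma 5, for each color $j$,

$$P=\langle G^{I^j}+\Phi_{I^j}Q'\rangle .$$

The core at $v$ on the right is a sum of $(b_v+u^j_v)+(K^2-b_v)=k+u^j_v$ terms. So $P$ is nonnegative, and every model $m(r,k+u^j)$ represents it. Together with Lemma 4, this gives $F_S(P)=k+U$.

Now let $m'$ be any HLC model that represents $P$ with at most $d^*$ parameters. By Lemma 7, all its nodes have at least $r$ states. By (2) and (7), the product of the cardinalities at the ends of any edge is less than $K^4/2$. This rules out a node with four or more neighbors, by Lemma 4. It also rules out an edge whose split is not a split of $S$, by Lemma 7.

Suppressing the singly connected nodes of $m'$ therefore leaves a trivalent tree all of whose splits are splits of $S$. Both trees have $2n-3$ splits, and a tree without nodes of degree two is determined by its splits (Semple and Steel, 2003). So the structure of $m'$ is a subdivision of $S$.

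Let $x$ be the vector of cardinalities of $m'$ on $H$. Summing out the singly connected nodes gives $x\in F_S(P)=k+U$. In particular $x_v\ge K^2$ for all $v$, so every inner edge of $S$ must be subdivided in $m'$.

Suppose that an edge of $S$ becomes a path with cardinalities $p,s_1,\dots,s_t,q$, where $t\ge1$. Its edges and interior nodes contribute to (1) the amount

$$s_1(p-1)+\sum_{i=2}^t s_i(s_{i-1}-1)+s_tq\ \ge\ r(p+q-1),$$

with equality only if $t=1$ and $s_1=r$. For a leaf edge we have $q=r$, and this amount exceeds the contribution $pr$ of the undivided edge. Consequently $d(m')\ge d(m(r,x))\ge d^*$, and the first inequality is strict unless $m'=m(r,x)$. By (6), the second is strict unless $x-k$ has the least coordinate sum in $U$. Elements of least sum are minimal in $U$, so all the corresponding models do represent $P$. Both assertions therefore hold for every $G\in\mathcal O$.

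Finally, fix $j$. The potentials of $m(r,k+u^j)$ determine a family of cores continuously. We have exhibited nonnegative potentials whose cores lie in the open set $\Phi_{I^j}(\mathcal O)$. All nearby potentials also have cores in that set, so their tables are of the form $\langle G\rangle$ with $G\in\mathcal O$. Lemma 2 completes the proof. Q.E.D.

## 5. Searching for Optimal Cardinalities

We turn to the first of Zhang's two search subtasks, the choice of cardinalities on a given structure. We remove all sampling error, so that the goal is a feasible vector with the fewest parameters.

**Theorem 4** *Consider instantiated HLC models with rational parameters in which the manifest variables are binary, the latent variables form a path, and each latent variable has five states and at most five neighbors.*

1. *Given such a model and an integer $D$, it is NP-hard to decide whether a model on the same structure with at most $D$ parameters represents the same distribution.*
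2. *Suppose that a deterministic procedure is told the structure, learns about the distribution only by asking whether vectors are feasible, and always returns a feasible vector with the fewest parameters. For each $t\ge1$, there is such a model with $8t+6$ manifest variables on which it asks at least $\binom{2t}{t}-1$ questions.*

### 5.1 Packing along a Path

Let the latent path be $X_1,\dots,X_h$ with $h\ge2$. Attach leaves $Y_i,Y_i'$ to each $X_i$. In addition, attach leaves $\rho,W_0$ to $X_1$ and leaves $W_1,W_2$ to $X_h$. The leaf $\rho$ has states 1 and 2, and the other leaves have states 0 and 1.

For a list $T$ of leaves other than $\rho$, let $[T]$ be the unit mass on the assignment in which exactly those leaves are 1. Given positive rational vectors $a_1,\dots,a_h,\beta$ indexed by the two states of $\rho$, define

$$P=\beta\otimes[\,]+\delta_1\otimes[W_0]+\delta_1\otimes[W_1]+\delta_2\otimes[W_2]+\sum_{i=1}^ha_i\otimes\big([Y_i]+[Y_i']+[Y_i,Y_i']\big).$$

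**Lemma 8** *A vector $x$ is feasible for $P$ if and only if all $x_i\ge4$ and $\sum_{i:\,x_i=4}a_i\le\beta$.*

**Proof:** Let $I=\{i:x_i=4\}$ and suppose that the conditions hold. Give $X_i$ two *waiting* states, labeled 1 and 2, and a *finished* state. Give it also one *active* state if $i\in I$, and two otherwise.

Along the path, waiting state $\sigma$ is followed by waiting state $\sigma$ with weight 1, or by an active state of the next node $X_i$ with weight $a_i(\sigma)$. Active and finished states are followed by the finished state with weight 1. All other transitions have weight 0.

The potential between $X_1$ and $\rho$ is $\delta_\sigma$ in waiting state $\sigma$, is $a_1$ in an active state, and is $\delta_1$ in the finished state. The leaf $W_0$ equals 1 exactly when $X_1$ is finished.

A state of $X_i$ that is not active forces $Y_i=Y_i'=0$. A single active state gives weight 1 to all four values of $(Y_i,Y_i')$. If there are two active states, one gives weight 1 to $(1,0)$ and $(1,1)$, and the other gives weight 1 to $(0,1)$.

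Waiting state $\sigma$ of $X_h$ gives weight 1 to $W_\sigma=1$ and weight $\beta(\sigma)-\sum_{i\in I}a_i(\sigma)$ to $W_\sigma=0$, and it forces $W_{3-\sigma}=0$. The other states of $X_h$ force $W_1=W_2=0$. Summing over the latent path gives $P$.

For the converse, take any instantiation with marginal $P$. No configuration has a 1 in two of the groups $\{W_0\}$, $\{W_1\}$, $\{W_2\}$, $\{Y_1,Y_1'\},\dots,\{Y_h,Y_h'\}$. Call a state of $X_i$ *active* if it occurs with $Y_i=1$ or $Y_i'=1$. At least one such state exists.

Choose states $z_0,z_1,z_2$ of $X_i$ that occur with $W_0=1$, $W_1=1$ and $W_2=1$, respectively. By exchange, none of them is active and $z_0\notin\{z_1,z_2\}$. Also $z_1\ne z_2$, since otherwise an exchange would give $\rho=2$ together with $W_1=1$. So $x_i\ge4$.

If $x_i=4$, there is exactly one active state. It carries the entire weight $a_i$ of each of $[Y_i]$, $[Y_i']$ and $[Y_i,Y_i']$. By independence of the branches, it also carries weight $a_i$ on $[\,]$. Two such nodes $X_i$ and $X_j$ are never active together, for two exchanges would give $Y_i=Y_j=1$. Hence $\sum_{i:\,x_i=4}a_i\le\beta$. Q.E.D.

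### 5.2 Complexity Analysis

**Proof of Theorem 4:** Take $h=4t+1$, so that there are $8t+6$ manifest variables. Put $a_i=2\beta$ for odd $i$, which forces the odd nodes to have at least five states. The construction in Lemma 8 with $I=\emptyset$ gives a five-state model for $P$. Its conditional probabilities can be computed from the potentials in polynomial time.

The count (1) increases strictly with every cardinality. An optimal vector therefore has only the entries 4 and 5. The even nodes are pairwise nonadjacent, and lowering one of them from five states to four saves $5+5+2+2-3=11$ parameters. Let $d_5$ be the count when all cardinalities are 5. By Lemma 8 the optimum is

$$d_5-11\max\Big\{|J|:\ J\subseteq\{1,\dots,2t\},\ \sum_{j\in J}a_{2j}\le\beta\Big\}. \tag{8}$$

For part 1 we use the following NP-complete problem (Garey and Johnson, 1979, problem SP12 with equal cardinalities): given positive integers $c_1,\dots,c_{2t}$ with sum $Z$, decide whether some $t$ of them have sum $Z/2$. Put

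$$a_{2j}=(c_j,\ Z-c_j),\qquad \beta=(Z/2,\ tZ-Z/2).$$

Adding the two coordinates shows that every admissible set in (8) has $|J|\le t$. A set of size $t$ is admissible exactly when $\sum_{j\in J}c_j=Z/2$. Taking $D=d_5-11t$ completes the reduction.

For part 2, put $\beta=(t,t)$. For each set $J^*$ of size $t$, define an instance by

$$a_{2j}=\begin{cases}(1,1)&\text{if }j\in J^*,\\ (1+1/t,\ 1+1/t)&\text{otherwise.}\end{cases}$$

All sets of size less than $t$ are admissible, and the only other admissible set is $J^*$. So each of these $\binom{2t}t$ instances has a unique optimal vector, and the optimal vectors are distinct.

Each question either has the same answer in all the instances, or has the answer yes in exactly one of them. Answer no to questions of the second type. After fewer than $\binom{2t}t-1$ questions, at least two instances agree with all the answers. Any output is wrong for one of them. Q.E.D.

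Part 1 is hardness in the weak sense, since the parameters encode large integers. Part 2 does not cover procedures that inspect likelihood values. In both parts, the feasibility of a single vector reduces to the simple inequalities of Lemma 8, so the difficulty lies in the search.

## 6. Conclusions and Future Directions

The numbers of classes in an HLC model are not, in general, properties of the individual latent variables. On a strictly regular structure they can trade off according to any monotone rule, up to translation. On a trivalent structure, any family of vectors with a common sum can, after translation, tie for parsimony on a set of parameters of positive measure. Zhang's guarantee of recovery up to equivalence therefore cannot be sharpened to recovery of the cardinalities, even for almost all parameters.

Three questions remain. The first is the size of the translation. In Theorems 2 and 3 it is large compared with the variation in $U$, and we do not know how small it can be made. The second is the size of the open sets, which we have proved nonempty but have not measured. Theorem 1 is small enough for this to be studied numerically. The third is whether the hardness in Theorem 4 persists when the model need only approximate the distribution to inverse polynomial accuracy.
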